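\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Br}{{\rm Br}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Limit laws for penalized spline quantile estimators\\ at irregular quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic normality of spline quantile estimators rests on an error density that is positive and continuous at the quantile.
We find the local limit law of the penalized spline estimator at an interior point when the error distribution function is only regularly varying at the quantile, with a positive finite index that does not depend on the covariate.
The density may vanish, diverge, jump or fail to exist.
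Both few and many knots are covered, under conditions that keep the bias in check and the local sample size large compared with $\log n$.
The limit solves a nonlinear equation driven by white noise, or the corresponding obstacle problem.
It is a Gaussian process exactly when the index is one and the two sides of the quantile are balanced.
We also determine its tail exponent and show that a jump in the density causes a bias that survives undersmoothing.
\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), estimates the conditional $\tau$-quantile $\eta_\tau(x)$ of a response $Y$ given $X=x$.
Its appeal is that it asks little of the error distribution.
Its distribution theory, however, asks for a positive and continuous density at the quantile.
This fails when the quantile lies at a zero of the density between two subpopulations, when the responses pile up at it, or when positive and negative errors have different scales.

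For parametric problems the consequences are well understood.
Smirnov (1952) found the four types of limit law of a central sample quantile.
Three of them arise when the distribution function is regularly varying at the quantile, and the fourth is a two-point law.
Knight (1998) extended the theory to linear $L_1$ regression, where the limit minimizes a random convex function of finitely many variables.

For splines, the available distribution theory concerns the regular case.
Li and Ruppert (2008) and Claeskens et al.\ (2009) studied penalized least squares, and the latter separated a regime of few knots from a regime of many knots.
Yoshida (2012), our starting point, obtained a normal limit for the penalized spline quantile estimator with few knots, using Knight's identity and a density condition.
Chao et al.\ (2017), Belloni et al.\ (2019) and Cattaneo et al.\ (2024) developed Gaussian approximations for unpenalized series estimators under density conditions.
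Huang and Su (2021) and Kalogridis (2022) gave convergence rates for penalized and smoothing splines when the expected loss is locally quadratic.
Steinwart and Christmann (2011) allowed power-type behavior at the quantile and obtained rates for kernel machines.
We know of no published limit law for penalized splines at an irregular quantile.

This paper gives such a law for the three regularly varying types of Smirnov, in both knot regimes, under the Assumptions of Section 3.
With many knots, a penalty of order $m$ and errors of comparable size on the two sides of the quantile, the rescaled estimation error converges to a stationary solution of
\begin{equation}\label{ode}
(-1)^mU^{(2m)}+c_+U_+^{\alpha}-c_-U_-^{\alpha}=\sigma\dot W-\theta\qquad\text{on }\mathbb R .
\end{equation}
Here $\dot W$ is white noise, $\alpha$ is the index of regular variation and $\theta$ comes from the penalty bias.
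For $\alpha=1$ and $c_+=c_-$ the equation is linear, and its Green function is the familiar equivalent kernel.
With few knots the limit solves the spline Galerkin version of (\ref{ode}).
If one side of the error distribution dominates, the limit is constrained to one side of zero.

The usual proofs do not extend to this setting.
The limit has infinitely many coupled coefficients, so the finite-dimensional convexity argument does not apply.
There is in general no nondegenerate Hessian whose inverse could show that distant observations have little effect, and for $m\ge2$ there is no maximum principle.
We localize the estimator by a weighted energy inequality that is iterated from the whole interval down to one bandwidth.
Weighted energy estimates for deterministic semilinear equations on the whole space go back to Brezis (1984) and Bernis (1989).
Monotone second-order equations with white noise on bounded domains were studied by Buckdahn and Pardoux (1990).

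Section 2 defines the estimator.
Section 3 states the limit theorem and the properties of the limit.
Section 4 contains examples and a confidence interval, and Section 5 discusses what remains open.
All proofs are in the Appendix.

\section{Penalized spline estimator in quantile regression}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ with $X\in[0,1]$, and fix $\tau\in(0,1)$.
Write
$$
Y_i=\eta_\tau(X_i)+\varepsilon_i,\qquad F(y|x)=P(\varepsilon_i\le y\,|\,X_i=x),\qquad F(0|x)=\tau .
$$
Fix integers $p\ge1$ and $1\le m\le p+1$.
Let $B$ be the cardinal $B$-spline of degree $p$ with support $[0,p+1]$, and let $\Delta b_k=b_{k+1}-b_k$.
For a number of knots $K=K_n$ and a smoothing parameter $\lambda=\lambda_n\ge0$, both nonrandom, the estimator is
$\hat\eta_\tau(x)=\sum_{k=-p}^{K-1}\hat b_kB(Kx-k)$, where $\hat b$ is any measurable minimizer of
\begin{equation}\label{crit}
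\sum_{i=1}^n\rho_\tau\Big(Y_i-\sum_kb_kB(KX_i-k)\Big)+\frac{\lambda}{2}\sum_k(\Delta^mb_k)^2,
\qquad \rho_\tau(u)=u\{\tau-I(u<0)\}.
\end{equation}
This is the estimator of Yoshida (2012), with the difference penalty of Eilers and Marx (1996).

\section{Asymptotic theory}

Fix $x_0\in(0,1)$. The assumptions introduce a bandwidth $h=h_n$ and an error scale $a=a_n$.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $X$ has a continuous positive density $q$ on $[0,1]$.
\item There is a nondecreasing $H:(0,\infty)\to(0,1]$, regularly varying at $0$ with index $\alpha\in(0,\infty)$, and there are constants $c,C>0$ such that for all $x$ and all $y>0$,
$$
cH(y)\le F(y|x)-\tau\le CH(y),\qquad cH(y)\le\tau-F(-y|x).
$$
As $x\to x_0$ and $y\downarrow0$,
$$
q(x)\frac{F(y|x)-\tau}{H(y)}\to c_+\in(0,\infty),\qquad q(x)\frac{\tau-F(-y|x)}{H(y)}\to c_-\in(0,\infty].
$$
\item $h\to0$, the local sample size $N=nh$ satisfies $N/\log n\to\infty$, and $\sqrt N\,H(a)\to1$.
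\item With $\mu_n=\lambda a(Kh)^{1-2m}/\sqrt N$, one of the following holds.

(A) {\it Few knots:} $h=1/K$ and $\mu_n\to\mu\in[0,\infty)$.

(B) {\it Many knots:} $Kh\to\infty$ and $\mu_n\to\mu=1$.
\item $\eta_\tau\in C^{p+1}[0,1]$ and $K^{-(p+1)}/a\to\beta_0<\infty$, with $\beta_0=0$ in case (B). Moreover, either

(i) $\mu_nh^m/a=O(1)$, or (ii) $\eta_\tau\in C^{2m}[0,1]$ and $h^{2m}/a\to\theta_0<\infty$.
\end{enumerate}

No moments are required, and $K$ has no upper bound in case (B).
The case $c_+=\infty>c_-$ follows on replacing $(Y,\tau)$ by $(-Y,1-\tau)$.
For errors independent of $X$, Assumption 2 and this mirror image describe Smirnov's three regularly varying types.

Put $\sigma^2=\tau(1-\tau)q(x_0)$ and $\beta=\beta_0\eta_\tau^{(p+1)}(x_0)/(p+1)!$.
Put $\theta=0$ under 5(i) and $\theta=(-1)^m\mu\theta_0\eta_\tau^{(2m)}(x_0)$ under 5(ii).
With $y_\pm=\max(\pm y,0)$ and $\infty\cdot0=0$, define
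$$
\psi(y)=c_+y_+^\alpha-c_-y_-^\alpha,\qquad \Psi(y)=\frac{c_+y_+^{1+\alpha}+c_-y_-^{1+\alpha}}{1+\alpha}.
$$

In case (A), let $\cS$ be the space of splines $u(t)=\sum_{k\in\mathbb Z}u_kB(t-k)$, let $\nabla=\Delta$ act on coefficients, and let $\langle u,v\rangle=\sum_ku_kv_k$.
In case (B), let $\cS$ be the space of functions on $\mathbb R$ with $m$ locally square integrable derivatives, let $\nabla=d/dt$, and let $\langle u,v\rangle=\int uv$.
Let $W$ be a two-sided standard Brownian motion and write $\int f\,dW=-\int Wf'$ for compactly supported $f$.
Let $\Br_{p+1}$ be the Bernoulli polynomial of degree $p+1$ and $\{t\}$ the fractional part of $t$.

A function $U(t)=u(t)-\beta\,\Br_{p+1}(\{t\})$ with $u\in\cS$ is a {\it ground state} for $W$ if $\Psi(U)<\infty$ everywhere and, for every compactly supported $f\in\cS$,
\begin{equation}\label{gs}
\cE(U;f):=\int\{\Psi(U+f)-\Psi(U)\}+\mu\langle\nabla^mu+\tfrac12\nabla^mf,\nabla^mf\rangle+\theta\int f-\sigma\int f\,dW\ \ge\ 0 .
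\end{equation}
If $c_-<\infty$, convexity makes this equivalent to
\begin{equation}\label{euler}
\mu\langle\nabla^mu,\nabla^mf\rangle+\int\psi(U)f=\sigma\int f\,dW-\theta\int f\qquad\text{for all such }f,
\end{equation}
which in case (B) is (\ref{ode}).
If $c_-=\infty$, then (\ref{gs}) is an obstacle problem with the constraint $U\ge0$.

Let $L_U(R)=\int_{-R}^R|U|$ in case (A) and $L_U(R)=\int_{-R}^R\{|U|+(U^{(m)})^2\}$ in case (B).
A random function $U$ is {\it tempered} if the family $L_U(R)/R$, $R\ge1$, is bounded in probability.

\begin{proposition}\label{prop}
Under the Assumptions, there is a tempered ground state $U$, and it is almost surely unique.
It is a measurable function of $W$.
Its law is invariant under integer shifts in case (A) and under all shifts in case (B).
\end{proposition}

The main result is that this process is the limit of the estimator. Let $x_n=\lfloor Kx_0\rfloor/K$.

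\begin{theorem}\label{main}
Under the Assumptions, as $n\to\infty$,
$$
U_n(t):=\frac{\hat\eta_\tau(x_n+ht)-\eta_\tau(x_n+ht)}{a}\ \stackrel{D}{\longrightarrow}\ U(t)
$$
as processes, in the topology of uniform convergence on compact sets.
In particular, $\{\hat\eta_\tau(x_0)-\eta_\tau(x_0)\}/a$ converges in distribution to $U(0)$ in case (B), and to $U(t_0)$ in case (A) if $\{Kx_0\}\to t_0$.
\end{theorem}

To describe the limit, let $U^*=\sup_{[0,1]}|U|$ in case (A) and $U^*=|U(0)|$ in case (B). Define
$$
\gamma=\begin{cases}2\alpha&\text{in case (A), if $\mu=0$ or $\alpha\ge1$},\\[1mm]
2\alpha+\dfrac{1-\alpha}{2m}&\text{otherwise}.\end{cases}
$$
Note that $\gamma-2$ has the sign of $\alpha-1$.

\begin{theorem}\label{shape}
Under the Assumptions, the following hold.
\begin{enumerate}
\item[(i)] $-\log P(U^*>y)\asymp y^\gamma$ as $y\to\infty$.
\item[(ii)] $U$ is a Gaussian process if and only if $\alpha=1$ and $c_+=c_-$.
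If $\alpha\ne1$ or $c_-=\infty$, then $U(t)$ is non-normal for some $t$ in case (A) and for every $t$ in case (B).
\item[(iii)] If $c_-<\infty$, then $\int_0^1E\psi(U(t))\,dt=-\theta$. If also $\alpha=1$ and $\theta=0$, then
$$
\int_0^1EU(t)\,dt=\frac{c_--c_+}{c_-+c_+}\int_0^1E|U(t)|\,dt .
$$
\item[(iv)] If $c_-<\infty$, then every $U(t)$ has a continuous distribution function.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark 1}\quad
Suppose that $\beta=\theta=0$, as under undersmoothing.
By (ii) and (iii), the variables $U(t)$ are all centered normal if and only if $\alpha=1$ and $c_+=c_-$.
When the density jumps, the limit has a nonzero mean even if $\eta_\tau$ is constant.
This bias is separate from the approximation bias and the penalty bias, and it has the order of the stochastic error.

\medskip
\noindent{\bf Remark 2}\quad
Up to subsequences, Assumption 4 only defines $h$.
Take $a(N)=\inf\{y:H(y)\ge N^{-1/2}\}$. Then $\mu_n$ is a nonincreasing function of $h$; let $h$ be the infimum of the values $h\ge1/K$ with $\mu_n\le1$, and suppose that it satisfies Assumption 3.
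If $Kh\to\infty$, regular variation gives $\mu_n\to1$.
If $Kh$ is bounded, then $\mu_n$ is bounded at $h=1/K$, and a subsequence is in case (A).

\medskip
\noindent{\bf Remark 3}\quad
Let $H(y)=\min(y^\alpha,1)$, so that $a\sim(nh)^{-1/(2\alpha)}$.
In case (A) with $\beta_0>0$ the rate is $a\asymp n^{-(p+1)/\{2\alpha(p+1)+1\}}$.
In case (B) with $\theta_0>0$ it is $a\asymp n^{-2m/(4m\alpha+1)}$.

\medskip
\noindent{\bf Remark 4}\quad
In the regular case $H(y)=\min(y,1)$, and $c_+=c_-$ is $q(x_0)$ times the conditional density at the quantile.
The choices $K\asymp n^{1/(2p+3)}$ and $\lambda=O(n^{(p+m+1)/(2p+3)})$ of Yoshida (2012) satisfy (A) and 5(i) along subsequences, and Theorem \ref{main} gives a normal limit with the Bernoulli polynomial bias.
In case (B), $U(0)$ is normal with mean $-\theta/c_+$ and variance $(\sigma^2/2\pi)\int_{\mathbb R}(s^{2m}+c_+)^{-2}ds$.

\section{Examples and application}

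\subsection{Examples}

Take $\tau=1/2$, $(p,m)=(3,2)$ and case (B) with $\theta_0>0$.
Let the errors be independent of $X$, and let $Z$ be standard normal with density $\phi$.
Theorems \ref{main} and \ref{shape} give the following.

\begin{center}
\begin{tabular}{l|c|c|c|l}
\hline
Error&$\alpha$&Rate $a$&$\gamma$&Limit\\ \hline
$Z$&$1$&$n^{-4/9}$&$2$&normal\\
density $y^2\phi(y)$&$3$&$n^{-4/25}$&$11/2$&tails lighter than normal\\
$Z^3$&$1/3$&$n^{-12/11}$&$5/6$&tails heavier than exponential\\
$2Z_+-Z_-$&$1$&$n^{-4/9}$&$2$&$EU(0)=\frac13E|U(0)|$ if $\theta=0$\\
$Z_+$&$1$&$n^{-4/9}$&$2$&nonnegative\\ \hline
\end{tabular}
\end{center}

For the error $Z^3$, the limit law of the sample median has tail exponent $2/3$.
The spline limit has exponent $5/6$, so it is not a rescaled Smirnov law.

\subsection{Application}

An interval built from normal quantiles and a density estimate has no justification when $\alpha\ne1$.
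The convex hull method of Kuchibhotla et al.\ (2024) needs only an asymptotically median unbiased estimator, and our results supply one.

\begin{corollary}\label{ci}
Fix $J\ge2$, and compute $\hat\eta_{\tau,1},\dots,\hat\eta_{\tau,J}$ from $J$ disjoint subsamples of size $n$.
If the Assumptions hold with $c_+=c_-$ and $\beta=\theta=0$, then
$$
P\Big(\min_j\hat\eta_{\tau,j}(x_0)\le\eta_\tau(x_0)\le\max_j\hat\eta_{\tau,j}(x_0)\Big)\to1-2^{1-J},
$$
and the interval has length $O_P(a)$.
\end{corollary}

The interval uses no estimate of $\alpha$, $H$ or $c_\pm$.

\section{Discussion}

Under regular variation at the quantile, the local behavior of the penalized spline estimator is governed by the convex problem (\ref{gs}).
The normal theory is the case in which this problem is quadratic.

Several cases are not covered.
Smirnov's fourth type should lead to a problem with two obstacles, but our proof uses the doubling property of $H$ and the strict convexity of $\Psi$, and both fail there.
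We have not treated boundary points, an index $\alpha$ that changes with $x$, or data-driven $K$ and $\lambda$.
Corollary \ref{ci} also leaves open how to base inference on $\hat\eta_\tau$ when $c_+\ne c_-$.

\section*{Appendix}

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the scale $R$ below, and $n$ is taken large.

Put $\delta=1/(Kh)\le1$, $T=1/h$, $t=(x-x_n)/h$ and $t_i=(X_i-x_n)/h$.
The variable $t$ ranges over an interval of length $T$, and the knots form the lattice $\delta\mathbb Z$.
A {\it cell} is an interval between adjacent knots. The {\it window} $I_j$ is the part of $[j,j+1)$ in the range of $t$.
Let $\|f\|_j$ be the supremum of $|f|$ on $I_j$ plus the total variation of $f$ there.

We identify a spline $u(t)=\sum_ku_kB(t/\delta-k)$ with its coefficients, and write $\nabla=\Delta/\delta$ and $\langle u,v\rangle=\delta\sum_ku_kv_k$.
Sums run over the indices for which the summand is defined.
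We write $[u]_k=\sum_{|l-k|\le C}|u_l|$, where the radius depends only on $p$ and may grow from line to line.
By local linear independence of $B$-splines, $|u_k|$ is at most $C$ times the average of $|u|$ over any cell in the support of the $k$th $B$-spline.

For a block of $\ell/\delta>m$ consecutive indices, with $\|u\|_{(s)}^s=\delta\sum|u_k|^s$ taken within the block,
\begin{equation}\label{interp}
\ell^{1/2}\max|u_k|+\ell^{j}\|\nabla^ju\|_{(2)}\le C\big(\ell^{-1/2}\|u\|_{(1)}+\ell^m\|\nabla^mu\|_{(2)}\big),\qquad 0\le j\le m .
\end{equation}
To see this, subtract the polynomial sequence of degree less than $m$ that matches the first $m$ entries.
Bound the remainder by repeated summation and the polynomial by equivalence of norms.
The same inequality holds for functions and derivatives on an interval of length $\ell$.

Extend $\eta_\tau$ beyond $[0,1]$ with the same smoothness.
Choose weights $g_0,\dots,g_p$ so that the coefficients $\sum_jg_j\eta((k+j)/K)$ reproduce every polynomial $\eta$ of degree at most $p$.
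For unit knot spacing, the error of this scheme on $t^{p+1}$ is periodic.
It differs from $-\Br_{p+1}(\{t\})$ by a spline of period one, that is, by a constant.
Apply the scheme to $\eta_\tau$ and add $CK^{-(p+1)}$, obtaining a spline $\eta^*\ge\eta_\tau$ with coefficients $b^*$.
By Taylor's theorem, $r_n(t)=(\eta^*-\eta_\tau)(x_n+ht)/a$ satisfies
$$
0\le r_n\le C,\qquad r_n(t)\to r(t)=r_0-\beta\,\Br_{p+1}(\{t\})\quad\text{locally uniformly},
$$
for a constant $r_0$.
Also $K^j\Delta^jb_k^*-\eta_\tau^{(j)}(k/K)\to0$ uniformly whenever $j\ge1$ and $\eta_\tau\in C^j$.

After division of (\ref{crit}) by $a\sqrt N$, the spline $u_n=U_n-r_n$ minimizes
\begin{equation}\label{Jn}
J_n(u)=\sum_il_i\big((u+r_n)(t_i)\big)+\frac{\mu_n}2\langle\nabla^mu,\nabla^mu\rangle+\mu_n\langle G,\nabla^mu\rangle,
\end{equation}
where $G=\nabla^mb^*/a$, reindexed accordingly, and $l_i(y)=N^{-1/2}\{\rho_\tau(\varepsilon_i/a-y)-\rho_\tau(\varepsilon_i/a)\}$.
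For nonrandom $\chi$ and $f$, the mean of $\sum_i\chi(t_i)l_i(f(t_i))$ is $\int\chi(t)\Psi_n(f(t),t)\,dt$, where
$$
\Psi_n(y,t)=\sqrt N\,q(x)\int_0^y\{F(as|x)-\tau\}\,ds,\qquad x=x_n+ht .
$$
Let $\Phi_n(y)=\sqrt N\int_0^yH(as)\,ds$ for $y\ge0$.
This function is convex. Assumptions 1--3 give $\Phi_n(1)\le C$ and
\begin{equation}\label{Phi}
\Psi_n(\pm y,t)\ge c\Phi_n(y),\qquad\Psi_n(y,t)\le C\Phi_n(y),\qquad\Phi_n(2y)\le C\Phi_n(y)\qquad(y\ge0).
\end{equation}
Potter's bound (Bingham et al.\ 1987, Theorem 1.5.6) gives $H(ay)/H(a)\ge cy^{\alpha/2}$ when $y\ge1$ and $ay$ is below a fixed constant.
Hence $\Phi_n(y)\ge cy\min(y^{\alpha/2},\sqrt N)$ for $y\ge2$. With $\kappa=\max(2,1+2/\alpha)$ it follows that
\begin{equation}\label{young}
sy\le\Phi_n(y)+Cs^\kappa\qquad(y\ge0,\ 1\le s\le c\sqrt N).
\end{equation}

\begin{lemma}\label{emp}
There are random variables $\xi_j\ge1$ with $E\xi_j^\kappa\le C$ and $\max_j\xi_j=o_P(\sqrt N)$ such that, simultaneously for all continuous $\chi$ and $f$ of bounded variation, the sum
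$$
\sum_{t_i\in I_j}\chi(t_i)\{l_i((f+r_n)(t_i))-l_i(r_n(t_i))\}
$$
differs from its mean by at most $\xi_j\|\chi\|_j\|f\|_j$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{emp}]
Assume $\|\chi\|_j=1$ and put $s=\|f\|_j$.
Let $z_i$ be $\{\varepsilon_i/a-r_n(t_i)\}/s$ truncated to $[-1,1]$.
The $i$th summand equals
$$
sN^{-1/2}\chi(t_i)\{\rho_\tau(z_i-f(t_i)/s)-\rho_\tau(z_i)\}.
$$
Apart from the factor $sN^{-1/2}$, this is a bounded Lipschitz function of $\chi(t_i)$, $f(t_i)/s$ and $z_i$.
Each of the three is a function of one real variable with uniformly bounded supremum and variation.
Uniformly bounded monotone functions have $L_2(Q)$ entropy at most $C/\omega$ at radius $\omega$, for every probability measure $Q$ (van der Vaart and Wellner 1996, Theorem 2.7.5).
The same bound therefore holds for the whole class, with $s$ ranging over $(0,\infty)$.

Let $\xi_j-1$ be the supremum of the deviations divided by $s$, and let $N_j$ count the $t_i$ in $I_j$.
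Symmetrization and Dudley's bound, applied given the data, yield
$E(\xi_j-1)^k\le(C\sqrt k)^kE(N_j/N)^{k/2}$.
Since $N_j$ is binomial with mean at most $CN$, this is at most $(C\sqrt k)^k$ for $2\le k\le N$.
There are $O(n)$ windows, so $k=\log n$ gives $\max_j\xi_j=O_P(\sqrt{\log n})=o_P(\sqrt N)$.
\end{proof}

For $R\ge1$, let $\varphi$ be the spline with coefficients $\varphi_k=\exp\{-(1+(k\delta/R)^2)^{1/2}\}$.
Then $0<\varphi\le1$, $\varphi(t)\asymp e^{-|t|/R}$ and $|\nabla^i\varphi_k|\le C_iR^{-i}\varphi_k$.
For a spline $u$ define
$$
A(R)=\delta\sum_k\varphi_k|u_k|,\qquad S(R)=\delta\sum_k\varphi_k(\nabla^mu_k)^2,\qquad
\nu_j=\sum_{l=0}^m\ \delta\!\!\sum_{|k\delta-j|\le C}\!\!|\nabla^lu_k| .
$$
We would like to compare $u$ with $(1-\varphi)u$, which is not a spline.
The next lemma provides a substitute whose error is nonnegative.
The sign matters because (\ref{Phi}) bounds $\Psi_n$ from above only on the positive side.

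\begin{lemma}\label{cut}
For each $\omega>0$ there are $R_0$ and $C_\omega$ with the following property.
For $R_0\le R\le T$ and every spline $u$, there is a spline $w$ such that the function $\tilde u=u-w/\varphi$ and the sequence $z_k=\nabla^mw_k-\varphi_k\nabla^mu_k$ satisfy
\begin{enumerate}
\item[(a)] $0\le\tilde u\le CR^{-1}[u]_k$ on the $k$th cell;
\item[(b)] $\|u\|_j+\|\tilde u\|_j\le C\nu_j$ and $\delta\sum_k(|w_k|+|\nabla^mw_k|)\le C\sum_je^{-|j|/R}\nu_j$;
\item[(c)] $\delta\sum_kz_k^2/\varphi_k\le\omega S(R)+C_\omega R^{-2m-1}A(2R)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{cut}]
Polynomial coefficient sequences of degree at most $p$ correspond to polynomials of the same degree, and the correspondence commutes with shifts.
For $i+j\le m-1\le p$, let $g_{ij}$ be the zeroth $B$-spline coefficient of the product of the splines with coefficients $\binom ki$ and $\binom kj$.
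Then $g_{00}=1$, and $g_{i0}=g_{0i}=0$ for $i\ge1$. Define
$$
w_k^0=\sum_{i+j\le m-1}g_{ij}\,\Delta^i\varphi_k\,\Delta^ju_k .
$$
At the right end, continue $u$ as a polynomial sequence of degree less than $m$.
Only boundedly many new entries are used, and their differences are bounded by $C$ times nearby original differences of the same order.

By Newton's formula, $w^0(t)=\varphi(t)u(t)$ whenever the two coefficient sequences are polynomials whose degrees sum to at most $m-1$.
The identity also holds whenever $\varphi$ is constant.
On one cell, $w^0-\varphi u$ is a bilinear form in boundedly many coefficients.
Expand both sequences by Newton's formula at the first of these indices.
Only the terms $\Delta^i\varphi\,\Delta^ju$ with $i\ge1$ and $i+j\ge m$ remain.
Hence, on the support of the $k$th $B$-spline,
$$
|w^0-\varphi u|\le C_1\delta^m\varphi_ks_k,\qquad s_k=R^{-1}[\nabla^mu]_k+\sum_{j<m}R^{j-m}[\nabla^ju]_k .
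$$
Put $w_k=w_k^0-C_1\delta^m\varphi_ks_k$.
The $B$-splines are nonnegative and sum to one, so $0\le\tilde u\le C\delta^m[s]_k$ on the $k$th cell.
Since $\delta^ms_k\le CR^{-1}[u]_k$, this proves (a).

On a cell, $\varphi\tilde u$ is a polynomial of degree at most $2p$, and $|\varphi'|\le C\varphi$.
The variation of $\tilde u$ on the cell is therefore at most $C\sup\tilde u\le C\delta[s]_k$.
Summing over cells gives $\|\tilde u\|_j\le C\nu_j$.
The variation of $u$ is at most that of its coefficients, so $\|u\|_j\le C\nu_j$.
Leibniz's rule gives $|z_k|\le C\varphi_k[s]_k$, and clearly $|w_k|\le C\varphi_k[u]_k$. This proves (b).

For (c), the first term of $s_k$ contributes at most $CR^{-2}S(R)$.
For $j<m$, cover the indices by blocks of length comparable to $\omega'R$ with bounded overlap, where $\omega'$ is small.
On each block, (\ref{interp}) gives
$$
R^{2(j-m)}\|\nabla^ju\|_{(2)}^2\le C\omega'^2\|\nabla^mu\|_{(2)}^2+C_{\omega'}R^{-2m-1}\|u\|_{(1)}^2 .
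$$
The weight is constant on a block up to a bounded factor, and the weight at scale $R$ is at most $C$ times the square of the weight at scale $2R$.
Multiplying by the weight and summing over blocks proves (c).
\end{proof}

\begin{lemma}\label{apriori}
For $u=u_n$, every sufficiently large power of two $R$ and every $s>0$,
$$
\limsup_{n\to\infty}P\{A(R)+\mu_nS(R)>sR\}\le C(s^{-1}+R^{-2}).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{apriori}]
{\it Step 1: comparison.}
Let $R_0\le R\le T$, take $w$ from Lemma \ref{cut}, and write $S=S(R)$ and $Z=\delta\sum z_k^2/\varphi_k$.
We use $J_n(u)\le J_n(u-w)$.
Since $u-w=(1-\varphi)u+\varphi\tilde u$, convexity gives, at each $t_i$,
$$
l_i(u+r_n)-l_i(u-w+r_n)\ge\varphi\{l_i(u+r_n)-l_i(\tilde u+r_n)\}.
$$
Also $\langle\nabla^mu-\frac12\nabla^mw,\nabla^mw\rangle\ge S/4-CZ$.
Apply Lemma \ref{emp} with $\chi=\varphi$ to $f=u$ and to $f=\tilde u$.
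By (\ref{Phi}), $\tilde u\ge0$ and $0\le r_n\le C$, we obtain
\begin{equation}\label{basic}
c\int\varphi\,\Phi_n(|u|)+\frac{\mu_n}4S\le C\int\varphi\,\Phi_n(\tilde u)+C\sum_je^{-|j|/R}\xi_j(1+\nu_j)+C\mu_nZ+\mu_n|\langle G,\nabla^mw\rangle| .
\end{equation}

{\it Step 2: absorption.}
Let $Q=\delta\sum\varphi_k\Phi_n(|u_k|)$.
Jensen's inequality on cells and the doubling property give $\int\varphi\,\Phi_n(|u|)\ge cQ$.
By (a) and $\Phi_n(y/R)\le\Phi_n(y)/R$, we have $\int\varphi\,\Phi_n(\tilde u)\le CQ/R$.
This term is absorbed by the left side when $R_0$ is large.

Under 5(i), $\mu_nG$ is bounded, so by (b) the last term of (\ref{basic}) is at most $C\sum e^{-|j|/R}\nu_j$.
Under 5(ii), $|\nabla^iG|\le CT^{m-i}$ for $0\le i\le m$.
Split $G=\chi G+(1-\chi)G$, where $\chi$ is a smooth cutoff at scale $T$ that equals one for $|t|\le cT$ and vanishes near both ends of the interval.
Then $\nabla^m(\chi G)$ is bounded.
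Summation by parts for the first piece and the Cauchy--Schwarz inequality for the second give
$$
|\langle G,\nabla^mw\rangle|\le C\sum_je^{-|j|/R}\nu_j+C\big(T^{2m+1}e^{-cT/R}\big)^{1/2}(S+Z)^{1/2}.
$$

Next, $\nu_j\le C(\|u\|_{(1)}+\mu_n^{1/2}\|\nabla^mu\|_{(2)})$, with the norms taken over a block of bounded length around $I_j$.
This is immediate if $\delta=1$, and follows from (\ref{interp}) if $\mu_n\asymp1$.
The second part contributes at most $\mu_nS/16+C\sum e^{-|j|/R}\xi_j^2$ to (\ref{basic}).
For the first part, fix any $M\ge1$ and apply (\ref{young}) with $y=|u_k|$ and $s$ a large multiple of $M\xi_j$.
By Lemma \ref{emp}, this is allowed for all $j$ on an event whose probability tends to one.
The terms in $\Phi_n$ are absorbed by $cQ$, and $MA(R)$ is left over.
Finally use (c) with a small $\omega$.
On that event, for all $R_0\le R\le T$,
\begin{equation}\label{rec0}
MA(R)+c\mu_nS(R)\le C_M\,\Xi(R)+CR^{-2m-1}A(2R)^2+CT^{2m+1}e^{-cT/R}.
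\end{equation}
Here $\Xi(R)=\sum_je^{-|j|/R}\xi_j^\kappa$ has mean at most $CR$, and only $C_M$ depends on $M$.

Let $R_1$ be the power of two in $[T,2T)$.
The same argument with $\varphi\equiv1$, $w=u$, $\tilde u=0$ and $z=0$ gives $MA(R_1)\le C_M\Xi(R_1)+CT^{2m+1}$.

{\it Step 3: iteration.}
Put $\bar A(R)=A(R)/R^{2m+1}$.
We have $(T/R)^{2m+1}e^{-cT/R}\le C(R/R_1)^3$.
For a fixed large $M$, therefore, all powers of two $R\in[R_0,R_1]$ satisfy
\begin{equation}\label{rec}
\bar A(R)\le CR^{-2m-1}\Xi(R)+\tfrac14\bar A(2R)^2+\tfrac14(R/R_1)^3,
\end{equation}
where the middle term is absent for $R=R_1$.

Now fix $R$. By Markov's inequality, outside an event of probability $CR^{-2}$, the first term of (\ref{rec}) is at most $1/2$ at every scale $2^kR\le R_1$.
Downward induction then gives $\bar A\le1$ at these scales.
We may thus replace $\bar A(2R)^2$ by $\bar A(2R)$ and iterate. For $R'=R$ and $R'=2R$ this yields
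$$
\bar A(R')\le C\sum_{k\ge0}4^{-k}(2^kR')^{-2m-1}\Xi(2^kR')+(R'/R_1)^2 .
$$
So $A(R)+A(2R)$ is bounded by a variable of mean at most $CR$, plus a term that vanishes as $n\to\infty$.
Since $R^{-2m-1}A(2R)^2\le CA(2R)$, (\ref{rec0}) gives the same bound for $\mu_nS(R)$.
Markov's inequality completes the proof.
\end{proof}

Let $\zeta_i=\tau-I(\varepsilon_i\le0)$ and $W_n(t)=N^{-1/2}\sum_i\zeta_i\{I(t_i\le t)-I(t_i\le0)\}$.
The $\zeta_i$ are centered and independent of the design, so $W_n$ converges in distribution to $\sigma W$ by Donsker's theorem.

\begin{lemma}\label{limit}
The sequence $(U_n,W_n)$ is tight. For each limit point $(U,\sigma W)$, $U$ is a tempered ground state for $W$, and $L_U(R)=O(R^{3/2})$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{limit}]
By Lemma \ref{apriori} and (\ref{interp}), $\max|u_{n,k}|$ and $\|\nabla u_n\|_{(2)}$ are bounded in probability on each bounded interval.
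This bounds the local H\"older norm of order $1/2$ and proves tightness.

Knight's (1998) identity reads
$$
l_i(y)=-N^{-1/2}\zeta_iy+\Lambda_i(y),\qquad\Lambda_i(y)=N^{-1/2}\int_0^y\{I(\varepsilon_i\le as)-I(\varepsilon_i\le0)\}\,ds .
$$
The function $\Lambda_i$ is convex, and $0\le\Lambda_i(y)\le|y|/\sqrt N$.
For a bounded interval $I$, the mean of $\sum_{t_i\in I}\Lambda_i(y)$ tends to $|I|\Psi(y)\in[0,\infty]$, and its variance is at most $|y|/\sqrt N$ times its mean.
So the sum tends to $|I|\Psi(y)$ in probability.

Pass to a subsequence and use Skorokhod's representation.
We may assume almost sure convergence of $u_n$ and $W_n$ locally uniformly, of these sums for all rational $I$ and $y$, and of $A(R)+\mu_nS(R)$ for all powers of two $R$.
Write $U=u+r$ for the limit of $U_n$. The constant $r_0$ does not affect $\nabla^mu$.
In case (B), the step functions $\nabla^mu_n$ are locally bounded in $L_2$, and summation by parts shows that they converge weakly to $u^{(m)}$.
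Lower semicontinuity and Lemma \ref{apriori} give $P\{L_U(R)>sR\}\le C(s^{-1}+R^{-2})$ for large powers of two $R$.
Hence $U$ is tempered, and the Borel--Cantelli lemma gives $L_U(R)=O(R^{3/2})$.

Each $\Lambda_i$ is monotone on each half-line.
Bracketing by step functions therefore shows the following.
If $v_n\to v$ uniformly on a compact interval $I$ and $v$ is continuous, then $\liminf\sum_{t_i\in I}\Lambda_i(v_n(t_i))\ge\int_I\Psi(v)$.
If $v$ takes values in the interior of $\{\Psi<\infty\}$, the sums converge to $\int_I\Psi(v)$.

Let $f\in\cS$ be supported in the interior of $I$.
Let $\chi\in\cS$ be compactly supported, with $0\le\chi\le1$ and $\chi=1$ near $I$.
In case (B), take both smooth and approximate them by the splines with coefficients $f(k\delta)$ and $\chi(k\delta)$.
Choose $s>0$ so that $U+f+s$ lies in the interior of $\{\Psi<\infty\}$ on $I$, and compare $J_n(u_n)$ with $J_n(u_n+f+s\chi)$.

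Outside $I$ the perturbation lies in $[0,s]$.
There it increases $\Lambda_i$ by at most $s\Lambda_i(y)$, for any $y$ exceeding $s+1+|U_n|$ near the support of $\chi$.
For a compactly supported test function $f$, we have $N^{-1/2}\sum\zeta_if(t_i)\to\sigma\int f\,dW$ by integration by parts, and $\mu_n\langle G,\nabla^mf\rangle\to\theta\int f$.
The latter follows from summation by parts under 5(ii).
Under 5(i) it holds because $\mu_n(G_k-G_0)\to0$ locally uniformly and $\sum_k\nabla^mf_k=0$.
With $f_s=f+s\chi$, we conclude that
$$
\int_I\Psi(U)\le\int_I\Psi(U+f+s)+C's+\mu\langle\nabla^mu+\tfrac12\nabla^mf_s,\nabla^mf_s\rangle+\theta\int f_s-\sigma\int f_s\,dW ,
$$
where the random constant $C'$ does not depend on $f$ and stays bounded as $s\downarrow0$.
In case (B), smooth approximation with $s$ fixed extends this to nonsmooth $f\in\cS$.
Taking $f=0$ and $s$ large shows that $\int_I\Psi(U)<\infty$, so $\Psi(U)<\infty$ everywhere by continuity of $U$.
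If $\Psi(U+f)<\infty$ everywhere, letting $s\downarrow0$ gives (\ref{gs}). Otherwise (\ref{gs}) is trivial.
\end{proof}

Let $o_j$ denote the oscillation of $W$ on $[j,j+1]$. Almost surely, $\sum_{|j|\le R}o_j=O(R)$.

\begin{lemma}\label{unique}
Fix a path $W$ with $\sum_{|j|\le R}o_j=O(R)$.
If $U$ and $V$ are ground states for $W$ and $\liminf_{R\to\infty}\{L_U(R)+L_V(R)\}/R<\infty$, then $U=V$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{unique}]
Constants may now depend on the paths. Let $R\to\infty$ along a sequence with $L_U(R)+L_V(R)\le CR$.
Put $d=V-U\in\cS$ and $\Gamma=\Psi(U)+\Psi(V)-2\Psi((U+V)/2)\ge0$.
By strict convexity it suffices to show that $\int\Gamma=0$.

{\it Case (B).}
Let $\chi(t)=\chi_0(t/R)^{2m}$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.
Take $f=\chi d/2$. In $\cE(U;f)+\cE(V;-f)\ge0$ the terms in $W$ and $\theta$ cancel.
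By convexity the terms in $\Psi$ sum to at most $-\int_{|t|\le R/2}\Gamma$.
Write $f^{(m)}=\chi d^{(m)}/2+z$, where $|z|\le C\chi^{1/2}\sum_{j<m}R^{j-m}|d^{(j)}|$.
The penalty terms have integrand $-d^{(m)}f^{(m)}+(f^{(m)})^2\le2z^2/\chi$.
Hence, by (\ref{interp}) on intervals of length $\ell\asymp R^{1/4}$,
$$
\int_{|t|\le R/2}\Gamma\le C\sum_{j<m}R^{2(j-m)}\int_{-R}^R(d^{(j)})^2
\le C\sum_{j<m}R^{2(j-m)}\big(\ell^{-2j-1}R^2+\ell^{2(m-j)}R\big)\to0 .
$$

{\it Case (A).}
Let $D=2p+2$.
By averaging over $k\in[R/4,R/2]$, there are infinitely many $k$ such that the coefficients of both ground states and the $o_j$ are bounded by a fixed constant within distance $3D$ of $\pm k$.
For such $k$, let $s_k$ be the largest $|d_l|$ with $l$ within distance $D$ of $\pm k$.
Let $\chi$ have coefficients one at these indices and zero elsewhere, and let $f_l=\frac12d_lI(|l|\le k)$.

On each cell, either $f=d/2$, or $f=0$, or else $|f|\le s_k/2$ and $\chi=1$.
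Thus $\Psi$ is finite at $U+f+s_k\chi$ and at $V-f+s_k\chi$.
Away from $\pm k$ the penalty terms of the two comparisons sum to $-\mu(\Delta^md_l)^2/4$ or to zero.
Since $\Psi$ is locally Lipschitz on $\{\Psi<\infty\}$,
$$
0\le\cE(U;f+s_k\chi)+\cE(V;-f+s_k\chi)\le-\int_{|t|\le k-D}\Gamma+Cs_k .
$$
The $s_k$ are bounded, so $\int\Gamma<\infty$, and the integral of $\Gamma$ within distance $2D$ of $\pm k$ tends to zero.
On these intervals the translates of $U$ and $V$ lie in a fixed compact set.
Strict convexity and local linear independence then force $s_k\to0$.
The last display now gives $\int\Gamma=0$.
\end{proof}

\begin{proof}[Proofs of Proposition \ref{prop} and Theorem \ref{main}]
Lemma \ref{limit} gives a tempered ground state.
If $U$ and $V$ are tempered, then $\{L_U(R)+L_V(R)\}/R$ is bounded in probability, so its lower limit is almost surely finite.
By Lemma \ref{unique}, two tempered ground states for the same $W$ agree almost surely.

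We now argue as Yamada and Watanabe (1971).
Given two limit laws of $(U_n,W_n)$, equal or not, realize them with a common $W$ and conditionally independent first components.
The two components agree.
So the conditional law of $U$ given $W$ is a point mass, and it is the same for all limit points.
This proves measurability and Theorem \ref{main}.
A shift of $U$, by an integer in case (A), is a tempered ground state for the shifted noise, which proves stationarity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
(i) For $y\ge1$, let $\ell(y)=1$ in case (A) with $\mu=0$ or $\alpha\ge1$, and $\ell(y)=y^{(1-\alpha)/(2m)}$ otherwise.
Then $y^{2\alpha}\ell(y)=y^\gamma$.

For the upper bound, put $\ell=\ell(y)$ and $V(t)=U(\ell t)/y$.
Divide (\ref{gs}) by $y^{1+\alpha}\ell$.
Then $V$ is a ground state for the Brownian motion $\ell^{-1/2}W(\ell t)$, with the same $\Psi$ and with parameters
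$$
\mu'=\mu y^{1-\alpha}\ell^{-2m},\qquad\sigma'=\sigma y^{-\gamma/2},\qquad\theta'=\theta y^{-\alpha}.
$$
The knot spacing is $\delta=1/\ell\le1$ in case (A), and the offset $r(\ell t)/y$ lies in $[0,C]$.
Either $\mu'=\mu>0$, or $\delta=1$ and $\mu'\le\mu$.

Let $u$ be $V$ minus this offset.
Take $w$ from Lemma \ref{cut} in case (A).
In case (B) take $w=\varphi u$ and $\tilde u=0$, with $\varphi(t)=\exp\{-(1+t^2/R^2)^{1/2}\}$ and integrals in place of sums; (b) and (c) follow as before.
The function $V$ and the noise grow polynomially, while $w$ decays exponentially.
Hence (\ref{gs}) holds for $f=-w$ by truncation.
In case (A) the truncation is accompanied by an exponentially small upward correction, as in Lemma \ref{unique}.

Let $o_j'$ be the oscillations of the rescaled Brownian motion and put $\xi_j=1+\sigma'o_j'$.
The noise and drift terms on $I_j$ are at most $C\xi_j\|w\|_j$.
So (\ref{basic}) holds with $G=0$, with $\mu'$ for $\mu_n$ and with $s^{1+\alpha}$ for $\Phi_n(s)$.
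Inequality (\ref{young}) now holds for all $s\ge1$, so Step 2 is deterministic.
It yields (\ref{rec0}) and (\ref{rec}) without their last terms, with constants independent of $y$.

Suppose that $\sigma'o_j'\le(1+|j|)^{1/\kappa}$ for all $j$.
This fails with probability at most $C\exp(-cy^\gamma)$.
Then $\Xi(R)\le CR^2$, so the first term of (\ref{rec}) is at most $1/2$ for all $R$ beyond a nonrandom power of two $R_2$.
By Lemma \ref{limit}, $\bar A(R)\to0$ as $R\to\infty$.
Downward induction gives $\bar A(2R_2)\le1$, and then (\ref{rec0}) and (\ref{interp}) give $\sup_{[0,1]}|V|\le C$.
Therefore $P(U^*>Cy)\le C\exp(-cy^\gamma)$.
In particular, $M_k=\{E(U^*)^k\}^{1/k}\le Ck^{1/\gamma}$ for $k\ge1$.

For the lower bound, let $f_0\ge0$ be smooth and compactly supported, with $f_0=1$ on $[-1,1]$.
Take $f(t)=f_0(t/\ell)/\ell$ in case (B), and the spline with coefficients $f_0(k/\ell)/\ell$, $\ell\ge1$, in case (A).
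The right derivative of $\cE(U;sf)$ at $s=0$ is nonnegative, so
$$
\sigma\int f\,dW\le\theta\int f+c_+\int|U|^\alpha f+\mu\langle\nabla^mu,\nabla^mf\rangle .
$$
Move all differences or derivatives onto $f$, and take the $L_k(P)$ norm of the positive part.
With $y=1+M_{k\max(1,\alpha)}$, stationarity and Minkowski's inequality give
$$
\sqrt{k/\ell}\le C(y^\alpha+\mu\ell^{-2m}y).
$$
For $\ell=\ell(y)$ the right side is at most $Cy^\alpha$, so $k\le Cy^\gamma$.
Thus $M_k\asymp k^{1/\gamma}$ for large $k$.
The Paley--Zygmund inequality gives $P(U^*\ge M_k/2)\ge\frac14(M_k/M_{2k})^{2k}\ge e^{-Ck}$, which proves (i).

\smallskip
(ii) If $\alpha=1$ and $c_+=c_-$, then (\ref{euler}) is a linear convolution equation whose symbol is bounded away from zero.
Its stationary Gaussian solution is tempered, and so equals $U$.

Conversely, suppose that every $U(t)$ is normal, possibly degenerate.
The variable $U^*$ is comparable to the maximum of finitely many $|U(t)|$, and it is unbounded by (i).
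So one of these normal variables is nondegenerate.
This excludes $c_-=\infty$, and it gives $\gamma=2$, that is, $\alpha=1$.

Suppose further that $U$ is a Gaussian process and $c_+>c_-$. The opposite inequality is treated by a change of sign.
Fix a test function $f\ge0$ that is positive on $[0,1]$.
The left side $\Theta$ of (\ref{euler}) is normal, with variance $v=\sigma^2\int f^2$.
Since $\psi(y)=\max(c_+y,c_-y)$, $\Theta$ is the supremum of the jointly Gaussian variables
$\mu\langle\nabla^mu,\nabla^mf\rangle+\int gUf$, where $g$ runs over step functions with rational breakpoints and values in $\{c_+,c_-\}$.
Each of them is at most $\Theta$, so by comparison of upper tails each has variance at most $v$.

Thus $\Theta$ is a $\sqrt v$-Lipschitz function of independent standard normal variables that span the process $U$, and it has variance $v$.
This is equality in the Gaussian Poincar\'e inequality, which by the Hermite expansion occurs only for affine functions.
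It follows that $\int|U|f$ is affine in these variables. Being nonnegative, it is constant.
The normal variables $\int_s^tU$, $0\le s<t\le1$, are then bounded and hence constant.
So $U$ is nonrandom on $[0,1]$, which contradicts (i).

\smallskip
(iii) Take expectations in (\ref{euler}), with $f=B$ in case (A) and a smooth $f$ of integral one in case (B).
All terms are integrable by (i).
After summation or integration by parts, the penalty term has mean zero by stationarity.
This gives the first identity; in case (A) we also use $\sum_kB(t-k)=1$.
The second follows from $2\psi(y)=(c_++c_-)y+(c_+-c_-)|y|$.

\smallskip
(iv) Fix $t_0$ and $y$.
In case (A), choose a polynomial $g$ on a cell containing $t_0$, extended by zero, such that $\int gf=f(t_0)$ for all $f\in\cS$.
By (i) and the ergodic theorem, $L_U(R)=O(R)$ almost surely.
Consider the paths $W$ that satisfy the condition of Lemma \ref{unique} and for which $U$ is a ground state with $L_U(R)=O(R)$ and $U(t_0)=y$.

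Suppose that $W$ and $W+s\int_0^\cdot g$ are two such paths.
The proof of Lemma \ref{unique} applies to their ground states, because for large $k$ the only additional term is a multiple of $d(t_0)=0$.
So the ground states coincide, and (\ref{euler}) gives $s=0$.
Our set of paths thus meets each line in the direction $\int_0^\cdot g$ at most once.
The coordinate of $W$ in this direction is normal and independent of the rest, so the set has probability zero.

In case (B), (\ref{ode}) shows that $U\in C^{2m-1}$ and that $(-1)^mU^{(2m-1)}-\sigma W\in C^1$.
The derivative of a $C^1$ function vanishes almost everywhere on each of its level sets.
By repeated use of this fact, $U^{(2m-1)}=0$ almost everywhere on $\{U=y\}$.
So $W$ agrees with a $C^1$ function almost everywhere on this set.
At almost every point $t$ of the set, the proportion of $s\in[t,t+\omega]$ with $|W(s)-W(t)|\le\omega^{3/4}$ therefore tends to one as $\omega\downarrow0$.
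For fixed $t$ this has probability zero, since the expected proportion tends to zero.
By Fubini's theorem $\{U=y\}$ is almost surely a null set, and stationarity gives $P\{U(t_0)=y\}=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ci}]
Under the stated conditions, $-U$ is a tempered ground state for $-W$.
So $U$ and $-U$ have the same law, and by Theorem \ref{shape}(iv), $P\{U(t)>0\}=P\{U(t)<0\}=1/2$ for every $t$.
Apply Theorem \ref{main} along subsequences on which $\{Kx_0\}$ converges.
Each estimator lies strictly above $\eta_\tau(x_0)$ with probability tending to $1/2$, and likewise strictly below.
The interval misses $\eta_\tau(x_0)$ exactly when all $J$ independent estimators lie strictly on one side.
The bound on the length follows from tightness.
\end{proof}

\end{document}
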